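# Worst-Case Error and Variance Floors of Finite Difference and Simultaneous Perturbation Stochastic Approximation with Fixed Step Sizes in High Dimension

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study projected finite difference (FDSA) and simultaneous perturbation (SPSA) stochastic approximation with a fixed gain $\alpha$ and a fixed trial step $\beta$. The cost function on $\mathbb R^q$ is strongly convex, has a Lipschitz gradient and condition number $\kappa$, and is measured with multiplicative noise of finite nonzero variance. The known bounds on the mean squared error and the variance stay positive when the number of iterations tends to infinity and then $\alpha\to0$. We call the worst-case values of these two limits floors. Put $r=(\kappa-1)\beta\sqrt q/4$. For fixed $\kappa>1$ and $q\to\infty$, both variance floors and the error floor of FDSA are asymptotic to $r^2$. The error floor of SPSA is larger by an explicit factor between 1 and 9. When $\kappa\to1$ as $q\to\infty$, we obtain the exact scaling law of the variance floor of FDSA, which has three phases. For SPSA we obtain the exact law for the largest directional variance, and the total variance within a factor of two.**

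## I. Introduction

Stochastic approximation can minimize a function of which only noisy values are available. The procedure of Kiefer and Wolfowitz [1] takes a difference along each of the $q$ coordinates. The simultaneous perturbation procedures of Spall [2] and Granichin [3] take one difference along a random sign vector. Both are often run with fixed steps, for example to track a moving minimum [4].

Vakhitov [5] proved four bounds for fixed steps and multiplicative noise: one on the mean squared error and one on the variance for each method. As $\alpha\to0$, their asymptotic forms tend to $\kappa^2\beta^2q/4$ for FDSA and to $\kappa^2\beta^2q^2/4$ for SPSA. (We read the symbol $\delta_2$ of [5] as $E\|\Delta_n\|^2=q$, and restore in its Theorem 1 the factor $\beta$ that appears in the proof.) Experiments on a quadratic showed similar errors and a slightly smaller variance for SPSA. Sharpening the bounds was left for future work.

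This paper asks how far the four limits can be lowered. With unbiased gradients the stationary variance is of order $\alpha$ [6], so one might expect the positive limit in the variance bounds to be an artifact. It is not. For fixed $\kappa>1$ and $q\to\infty$, the worst cases are as follows, up to a factor $1+o(1)$:

| | mean squared error | variance |
|---|---|---|
| FDSA | $r^2$ | $r^2$ |
| SPSA | $\Lambda(\kappa)^2r^2$ | $r^2$ |

Here
$$r=\frac{(\kappa-1)\beta\sqrt q}{4},\qquad \Lambda(\kappa)=\frac{\kappa+1+\sqrt{\kappa^2+14\kappa+1}}{2\kappa}.$$
We also describe how the variance floors grow from $o(r^2)$ to $r^2$ as $\kappa$ moves away from 1.

Finite difference biases of order $L\beta\sqrt q$ are well known [7]. So is convergence to a neighbourhood of the minimum under a fixed trial step [8], [9]. These results are upper bounds. The lower bounds of Hu et al. [10] concern an abstract biased oracle, whose bias need not arise from differences of the cost function. Finck and Beyer [11] analyse SPSA on the noisy sphere, where there is no bias. Ohzeki [12] notes that the mean SPSA step need not be a gradient field. We know of no earlier determination of the floors.

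Our main tool is the extension theorem of Wells [13], [14]. The use of such interpolation conditions to find exact worst cases follows Taylor, Hendrickx and Glineur [15]. We also use the standard argument for Schur convexity [16] and Stein's equation [17].

## II. Problem statement

A function $f:\mathbb R^q\to\mathbb R$ with minimum point $\theta_*$ is observed through
$$y_n=w_nf(x_n).$$
As in the experiments of [5], there is no additive noise. We write $|\cdot|$ for the Euclidean norm.

**Assumption 1.** $\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\mu|x-y|^2$, where $\mu>0$.

**Assumption 2.** $|\nabla f(x)-\nabla f(y)|\le L|x-y|$, where $\kappa=L/\mu>1$.

**Assumption 3.** The $w_n$ are i.i.d., with $Ew_n=1$ and $0<\operatorname{Var}w_n<\infty$.

**Assumption 4.** The perturbations $\Delta_n$ are i.i.d., uniform on $\{-1,1\}^q$ and independent of the noise.

**Assumption 5.** The estimates are kept in a compact convex set $\Omega\ni\theta_*$ by the Euclidean projection $\Pi$. Measurement points may lie outside $\Omega$.

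## III. Algorithms

Both methods start from a deterministic $\hat\theta_0\in\Omega$ and iterate
$$\hat\theta_{n+1}=\Pi\big(\hat\theta_n-\alpha g_n(\hat\theta_n)\big).$$
FDSA uses
$$g_n^{(i)}(x)=\frac{w_n^{i+}f(x+\beta e_i)-w_n^{i-}f(x-\beta e_i)}{2\beta},\quad i=1,\dots,q,\tag{1}$$
and SPSA uses
$$g_n(x)=\Delta_n\frac{w_n^+f(x+\beta\Delta_n)-w_n^-f(x-\beta\Delta_n)}{2\beta}.\tag{2}$$

Denote $G(x)=Eg_n(x)$ and $K=\sup_{x\in\Omega}E|g_n(x)|^2<\infty$. Let $\Sigma_n$ be the covariance matrix of $\hat\theta_n$, and write $\overline{\lim}$ for $\limsup_{\alpha\to0}\limsup_{n\to\infty}$. The floors of the error, the variance and the directional variance are
$$\mathcal E=\sup\overline{\lim}\,E|\hat\theta_n-\theta_*|^2,\qquad \mathcal V=\sup\overline{\lim}\operatorname{tr}\Sigma_n,\qquad \mathcal D=\sup\overline{\lim}\,\lambda_{\max}(\Sigma_n).$$
The suprema run over $f$, $\Omega$ and $\hat\theta_0$, with $q,\mu,L,\beta$ and the noise law fixed. Clearly $\mathcal D\le\mathcal V\le\mathcal E$.

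## IV. Convergence and Variance

In the proofs we take $\beta=1$ and $\theta_*=0$, after replacing $f(x)$ by $\beta^{-2}f(\theta_*+\beta x)$. Call a function *1-smooth* if its gradient is 1-Lipschitz, and *symmetric* if it is invariant under permutations of the coordinates. Assumptions 1 and 2 hold exactly when
$$f(x)=\tfrac m2|x|^2-\delta h(x),\qquad m=\tfrac{L+\mu}2,\quad\delta=\tfrac{L-\mu}2,$$
with $h$ 1-smooth. Note that $\delta\sqrt q=2\mu r$.

For FDSA let $X$ be uniform on $\{\pm e_i\}$ and $c=q$. For SPSA let $X$ be uniform on $\{-1,1\}^q$ and $c=1$. In both cases $cEXX^T=I$ and
$$G(x)=cE[Xf(x+X)]=mx-\delta d(x),\qquad d(x)=cE[Xh(x+X)].$$
Each coordinate $d_i$ is 1-Lipschitz.

Let $v=(1,\dots,1)/\sqrt q$, $P=I-vv^T$, $S=\sum_iX_i$ and $T=S/\sqrt q$. We write points as $x=uv+z$ with $z=Px$, and put
$$\gamma(u)=\langle v,G(uv)\rangle=mu-\delta cE\big[T\,h((u+T)v+PX)\big].\tag{3}$$

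We use Wells' theorem in the following form [13], [14, Proposition 3.2 and Theorem 3.4]. *Numbers $a(y)$ and vectors $b(y)$, given on any subset of a Euclidean space, are the values and gradients of a 1-smooth function on the whole space if and only if every pair of points satisfies*
$$4\big|a-a'-\tfrac12\langle b+b',y-y'\rangle\big|+|b-b'|^2\le|y-y'|^2.\tag{W}$$
If the data are invariant under a finite group of isometries, averaging gives an invariant extension.

The first three lemmas apply to both methods.

**Lemma 1.** There is a $\mu$-strongly convex $\bar f$, equal to $f$ for FDSA, with $|G-\nabla\bar f|\le\mu r$. For $\alpha\le1/L$ and all $n$,
$$\operatorname{tr}\Sigma_n\le r^2+\alpha K/\mu.$$

*Proof.* Put $\bar h=h$ for FDSA and $\bar h(x)=Eh(x+X)$ for SPSA. Then
$$|d_i-\partial_i\bar h|\le\tfrac12.\tag{4}$$
For FDSA this is Taylor's formula. For SPSA, apply (W) to the ends of each edge of the cube in direction $e_i$ and average. So we may take $\bar f=\frac m2|x|^2-\delta\bar h$.

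Let $\sigma_n^2=\operatorname{tr}\Sigma_n$ and $J_n=E\langle\hat\theta_n-E\hat\theta_n,G(\hat\theta_n)\rangle$. A 1-Lipschitz map does not increase the variance, so
$$\sigma_{n+1}^2\le\sigma_n^2-2\alpha J_n+\alpha^2K.\tag{5}$$
Here $2J_n\ge2\mu\sigma_n^2-2\mu r\sigma_n\ge\mu(\sigma_n^2-r^2)$. Iterating from $\sigma_0=0$ gives the bound. QED

The next lemma reduces the lower bounds to the sign of $\gamma$.

**Lemma 2.** Let $f$ be symmetric with minimum value $f(0)=0$, and let $u_*,\lambda>0$. Suppose that either

(a) $\gamma(u)\le-\lambda$ for $u\le u_*$, or

(b) $u\gamma(u)\le-\lambda u^2$ for $|u|\le u_*$.

Let $\Omega$ be a ball about $0$ of radius $R\ge2u_*$. Then, from any starting point,
$$\liminf_{\alpha\to0}\liminf_{n\to\infty}E\langle v,\hat\theta_n\rangle^2\ge u_*^2.$$

*Proof.* Write $\hat\theta_n=u_nv+z_n$. The constants below do not depend on $n$ or $\alpha$, and $\alpha$ is small.

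*Contraction to the diagonal.* The function $\phi=f-\frac\mu2|x|^2$ is convex and symmetric. Let $X'$ be $X$ with coordinates $i$ and $j$ exchanged. Then
$$G_i(x)-G_j(x)=\mu(x_i-x_j)+\tfrac c2E\big[(X_i-X_j)(\phi(x+X)-\phi(x+X'))\big].$$
On a line parallel to $e_i-e_j$, $\phi(y)$ is an even convex function of $y_i-y_j$. Hence the integrand is nonnegative when $x_i\ge x_j$, and
$$\langle z,G(x)\rangle=\frac1q\sum_{i<j}(x_i-x_j)(G_i-G_j)\ge\mu|z|^2.$$
Projection onto the ball does not increase $|z|$, so $\limsup_nE|z_n|^2\le\alpha K/(2\mu)$.

Put $\omega(x)=\langle v,G(x)\rangle-\gamma(u)$. This function is $C^1$ and symmetric, so both it and its gradient in $z$ vanish at $z=0$. Thus for every $\eta>0$ we have $|\omega|\le\eta|z|+C_\eta|z|^2$ on $\Omega$. It follows that
$$\limsup_nE|\omega(\hat\theta_n)|=o(\sqrt\alpha).\tag{6}$$

*Drift along the diagonal.* Let $W(u)=u$ in case (a) and $W(u)=\sqrt{u^2+\alpha}$ in case (b). Put $\zeta=\langle v,g_n(x)\rangle$. We claim that, for $x\in\Omega$ with $W(u)\le u_*$,
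$$EW(u-\alpha\zeta)-W(u)\ge c_1\alpha^{3/2}-\alpha|\omega(x)|,\qquad c_1>0.\tag{7}$$
In case (a) this is immediate. In case (b) the linear Taylor term has mean at least $\alpha\lambda u^2/W(u)-\alpha|\omega|$, and the remainder is nonnegative. This proves (7) for $|u|\ge\sqrt\alpha$.

On $[-2\sqrt\alpha,2\sqrt\alpha]$ we have $W''\ge5^{-3/2}\alpha^{-1/2}$. So for $|u|\le\sqrt\alpha$ the remainder is at least $\frac12 5^{-3/2}\alpha^{3/2}\min(\zeta^2,1)$. The function $x\mapsto E\min(\zeta^2,1)$ is continuous. It is positive because the noise is nondegenerate and $f$ vanishes only at $0$. Compactness of $\Omega$ gives (7).

*Lyapunov function.* Let $Y(u)=(u_*-W(u))_+^2$ and $U(x)=Y(u)+|z|^2$. The quantity $uY'(u)$ is at least $-2u_*^2$, and is negative only if $|u|\le u_*$. Hence $\langle x,\nabla U\rangle\ge0$ for $|x|\ge2u_*$, and projection does not increase $U$.

Combine $(a-b)_+^2\le a_+^2-2a_+b+b^2$ with (7), the bound $\sqrt Y\le2R$ on $\Omega$, and the contraction of $z$. This gives, with $c_2>0$,
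$$EU(\hat\theta_{n+1})\le(1-c_2\alpha^{3/2})EU(\hat\theta_n)+4R\alpha E|\omega(\hat\theta_n)|+2\alpha^2K.$$
By (6), $\overline{\lim}\,EU(\hat\theta_n)=0$. Finally, $u_*\le(Eu_n^2+\alpha)^{1/2}+(EY(u_n))^{1/2}$. QED

Call $p$ a *profile* if it is continuous, concave and nondecreasing on $[0,\infty)$, with $p(0)=0$, $p(\infty)=1$ and $p(y)/y$ strictly decreasing. Denote by $\Psi(t)$ the largest root $\psi\in[0,1]$ of
$$\psi=p(t\psi),\tag{8}$$
and put $\Psi(\infty)=1$. Then $p(t\psi)>\psi$ for $0<\psi<\Psi(t)$, and $p(t\psi)<\psi$ for $\psi>\Psi(t)$.

**Lemma 3.** Let $q\to\infty$, $\ell=\ell(q)=o(\sqrt q)$ and $r/\ell\to t\in[0,\infty]$. Suppose that a profile $p$ has the following two properties.

(A) For each $C$, uniformly over 1-smooth $h$ and $|x-x'|\le C\ell$,
$$|d(x)-d(x')|\le\sqrt q\,\Big(p\Big(\frac{|x-x'|}{2\ell}\Big)+o(1)\Big).$$

(B) There are even symmetric 1-smooth functions $H$ such that, uniformly in $u\ge0$,
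$$cE[T\,H(uv+PX)]\ge(1-o(1))\tfrac{\sqrt q}2\,p(u/\ell).$$

Then $\mathcal D/r^2\to\Psi(t)^2$ and $\limsup\mathcal V/r^2\le\min\{1,2\Psi(t)^2\}$.

*Proof. Upper bounds.* By Lemma 1 we may assume $t<\infty$. Fix $\psi>\Psi(t)$, and let $|x-x'|=2yr$ with $y\ge\psi$. For large $q$,
$$\langle x-x',G(x)-G(x')\rangle>0.$$
For $y>1$ this follows from Lemma 1. For $y\le1$, property (A) bounds the left side below by $4\mu yr^2(y-p(ty)-o(1))$. By compactness, the left side is at least $\lambda|x-x'|^2$ for all such pairs in $\Omega$, with some $\lambda>0$.

Take two independent runs and put $Y_n=(|\hat\theta_n-\hat\theta_n'|-2\psi r)_+^2$. The squared distance to a ball has a 2-Lipschitz gradient, so
$$EY_{n+1}\le(1-2\alpha\lambda)EY_n+4\alpha^2K.$$
Thus $\overline{\lim}\,EY_n=0$.

Call a *limit law* any weak limit point, as $\alpha\to0$, of weak limit points of the laws of $\hat\theta_n$. We have shown that the support of every limit law has diameter at most $2\psi r$. Its directional variances are therefore at most $\psi^2r^2$, and its total variance is at most $2\psi^2r^2$. Since $\Omega$ is compact, each $\overline{\lim}$ is attained by a limit law.

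*Lower bound.* Fix $0<\psi<\Psi(t)$ and a small $\eta>0$. Put $\varepsilon=\min\{1,\eta/(\kappa-1)\}$. Then $\sqrt\varepsilon\,r/\ell\to t$, because $\varepsilon<1$ implies $\sqrt\varepsilon\,r/\ell\ge\eta\sqrt q/(4\ell)\to\infty$. Normalize $H(0)=0$ and take
$$h(uv+z)=\tfrac{1-\varepsilon}2u^2+H(\sqrt\varepsilon\,uv+z).$$
This function is even and symmetric. It is 1-smooth, since both $\frac12|x|^2\pm h$ are convex.

The function
$$u\mapsto cE\big[T\big(H(\sqrt\varepsilon(u+T)v+PX)-H(\sqrt\varepsilon\,uv+PX)\big)\big]$$
vanishes at $0$ by evenness and is $\varepsilon$-Lipschitz. Since $2\varepsilon\delta\le\eta\mu$, (3) and (B) give, for large $q$ and all $u\ge0$,
$$\gamma(u)\le\mu\big[(1+\eta)u-(1-\eta)\,r\,p(\sqrt\varepsilon\,u/\ell)\big].$$
For small $\eta$ and large $q$, the right side is negative at $u_*=\psi r$. It is also convex and vanishes at $0$, and $\gamma$ is odd. So Lemma 2(b) applies. With $\hat\theta_0=0$, evenness gives $E\hat\theta_n=0$. Hence $\mathcal D\ge\psi^2r^2$. QED

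**Theorem 1. Error floor of FDSA.** Under Assumptions 1–5, for algorithm (1) with $\alpha\le1/L$,
$$E|\hat\theta_n-\theta_*|^2\le(1-\alpha\mu)^n|\hat\theta_0-\theta_*|^2+r^2+\alpha K/\mu.$$
For $q\ge3$,
$$(1-1/q)(1-2/q)\,r\le\sqrt{\mathcal E}\le r.$$

*Proof.* We have
$$E|\hat\theta_{n+1}|^2\le E|\hat\theta_n|^2-2\alpha E\langle\hat\theta_n,G(\hat\theta_n)\rangle+\alpha^2K.\tag{9}$$
By Lemma 1, $2\langle x,G(x)\rangle\ge\mu(|x|^2-r^2)$. This gives the upper bounds.

For the lower bound take $h(uv+z)=\frac12u^2+\frac12\sum_iz_i|z_i|$, which is symmetric and 1-smooth. At $z=\pm Pe_i$ the sum equals $\pm(1-1/q)(1-2/q)$. By (3),
$$\gamma(u)=\mu\big(u-(1-1/q)(1-2/q)r\big).$$
Apply Lemma 2(a) with any $u_*$ below the zero of $\gamma$. QED

**Theorem 2. Variance floor of FDSA.** Denote
$$\Psi_{FD}(t)=\begin{cases}0,&t\le1/2,\\ (2t-1)/t^2,&1/2\le t\le1,\\ 1,&t\ge1.\end{cases}$$
Let $q\to\infty$ and $(\kappa-1)\sqrt{q/32}\to t\in[0,\infty]$. Under Assumptions 1–5, for algorithm (1), both $\mathcal V/r^2$ and $\mathcal D/r^2$ tend to $\Psi_{FD}(t)^2$.

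*Proof.* Take $\ell=\sqrt2$ and $p(y)=1-(1-y)_+^2$. Equation (8) then gives $\Psi_{FD}$. We verify (A) and (B), and then remove the factor 2 of Lemma 3.

*Property (A).* Let $D=|x-x'|>0$ and $s=\min\{1,D/(2\ell)\}$. For $\epsilon_i\in\{e_i,-e_i\}$ put
$$M_{ij}=h(x+\epsilon_i)-h(x'+\epsilon_i)-h(x-\epsilon_j)+h(x'-\epsilon_j).$$
Choose the signs so that $M_{ii}=2|d_i(x)-d_i(x')|$.

Fix $i\ne j$, and let $a,a',b,b'$ be the gradients of $h$ at these four points, in order. Put $A_i=a-a'$, $B_j=b-b'$ and $Q=a+a'-b-b'$. Applying (W) to each pair of opposite sides of the parallelogram gives
$$M_{ij}\le\tfrac12|Q|D+\tfrac12D^2-\tfrac14|A_i|^2-\tfrac14|B_j|^2,$$
$$M_{ij}\le1+\tfrac12\langle A_i+B_j,\epsilon_i+\epsilon_j\rangle-\tfrac18|Q|^2-\tfrac18|A_i-B_j|^2.$$

Let $\nu=\langle A_i,\epsilon_i\rangle+\langle B_j,\epsilon_j\rangle$ and $\tau_{ij}=\langle A_i,\epsilon_j\rangle+\langle B_j,\epsilon_i\rangle$. Bound $|A_i|^2$, $|B_j|^2$ and $|A_i-B_j|^2$ below by their tangents at $2s\epsilon_i$, $2s\epsilon_j$ and $2s(\epsilon_i-\epsilon_j)$. We get
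$$M_{ij}\le\tfrac12|Q|D+\tfrac12D^2+2s^2-s\nu,$$
$$M_{ij}\le1+s^2-\tfrac18|Q|^2+\tfrac{1-s}2\nu+\tfrac{1+s}2\tau_{ij}.$$
Add these with weights $1-s$ and $2s$, maximize over $|Q|$, and divide by $1+s$:
$$M_{ij}\le2s+\frac{1-s}{4s}D^2+s\tau_{ij}\le2p(s)+|\tau_{ij}|.$$

Put $\xi_i=(|d_i(x)-d_i(x')|-p(s))_+$, and let $k$ be the number of indices with $\xi_i>0$. Since $M_{ij}+M_{ji}=M_{ii}+M_{jj}$, any two such indices satisfy $\xi_i^2+\xi_j^2\le\frac12(\tau_{ij}^2+\tau_{ji}^2)$. Sum over ordered pairs and use $|A_i|,|B_j|\le D$. This gives $2(k-1)\sum\xi_i^2\le4kD^2$. Hence
$$\sum_i\xi_i(x,x')^2\le4|x-x'|^2.\tag{10}$$
The bound also holds for $k\le1$, because $d_i$ is 1-Lipschitz. Property (A) follows.

*Property (B).* For $u\in\mathbb R$, let $s$ be the point of $[-1,1]$ nearest to $u/\sqrt2$. At $(u,\pm e_i)\in\mathbb R\times\mathbb R^q$ prescribe
$$\text{the value }\pm\big(s-\tfrac12s|s|\big)\quad\text{and the gradient }\Big(\pm\frac{1-|s|}{\sqrt2},\ se_i\Big).$$

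First let $|u|,|u'|\le\sqrt2$. By symmetry we may take the first point to be $(u,e_i)$, with $a=|s|\ge b=|s'|$. Put $\Gamma=a+b$ and let $j\ne i$. The table gives twice the expression inside the modulus in (W), and lower bounds for the slack in (W).

| second point | twice the expression | slack, $ss'\ge0$ | slack, $ss'<0$ |
|---|---|---|---|
| $(u',e_i)$ | $sb-s'a$ | $\frac12(a-b)^2$ | $\frac12(a-b)^2$ |
| $(u',-e_i)$ | $-sb-s'a$ | $4-\Gamma^2-\frac12(2-\Gamma)^2$ | $4-\frac12(2-\Gamma)^2$ |
| $(u',e_j)$ | $s'(1-a)-s(1-b)$ | $1-a^2+(1-a+b)^2-b^2$ | $\frac12(2-\Gamma)^2$ |
| $(u',-e_j)$ | $s'(1-a)+s(1-b)$ | $\frac12(a-b)^2$ | $\frac12\Gamma^2$ |

All the slack entries are nonnegative.

Now move $u$ beyond $\pm\sqrt2$, away from $u'$. The left side of (W) grows at rate at most $\sqrt2(1-|s'|)\le|u-u'|$, and the right side at rate $2|u-u'|$. Translating two points that lie beyond the same end changes neither side. So (W) holds for all pairs.

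Let $H_0$ be an even 1-smooth extension, symmetric in its second argument, and put $H(uv+z)=H_0(u,z)$. Then
$$cE[TH(uv+PX)]=\sqrt q\,E[SH_0(u,X-Tv)].$$
For $u\ge0$ we also have $E[SH_0(u,X)]=\frac12p(u/\ell)$. The difference between these two expectations of $SH_0$ vanishes at $u=0$, is $q^{-1/2}$-Lipschitz in $u$, and is at most $2/q$ in modulus. Since $p(y)\ge\min(y,1)$, property (B) follows.

*Total variance.* Lemma 3 now gives the limit of $\mathcal D/r^2$. It remains to bound $\mathcal V$ when $t<\infty$.

In (5), choose $n$ along which $\sigma_{n+1}^2$ tends to its upper limit. Along these $n$ we have $J_n\le\alpha K/2+o(1)$, and $\sigma_n^2$ is within $O(\alpha)+o(1)$ of that upper limit. So there is a limit law with variance $\sigma^2=\overline{\lim}\,\sigma_n^2$ for which
$$m\sigma^2\le\delta E\langle\tilde x,d(x)\rangle,\qquad\tilde x=x-Ex.\tag{11}$$
By the proof of Lemma 3, its support has diameter $O(r)=O(1)$, uniformly in $f$. We may assume $\sigma>0$.

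By concavity there are $a,b\ge0$ such that $\frac12p(y/\ell)\le a+by$ for $y\ge0$, with equality at $y=\sigma$. Put $U_i^\pm(x)=d_i(x)\pm(a+b|\tilde x|)$. Then $U_i^-(x)-U_i^+(x')\le\xi_i(x,x')$. By continuity we can choose numbers $o_i$ with
$$E(U_i^--o_i)_+^2=E(o_i-U_i^+)_+^2=:k_i.$$
Taking $x$ and $x'$ independent gives $k_i^2\le E\xi_i(x,x')^4$. By (10), $\sum k_i^2=O(1)$, and so $\sum k_i=O(\sqrt q)$.

Since
$$|d_i-o_i|\le a+b|\tilde x|+(U_i^--o_i)_++(o_i-U_i^+)_+,$$
the Cauchy–Schwarz inequality gives
$$E\langle\tilde x,d(x)\rangle=E\langle\tilde x,d(x)-o\rangle\le\sqrt q\,\sigma(a+b\sigma)+O(q^{1/4})\sigma.$$
With (11), this yields $\sigma/r\le p(\sigma/\ell)+O(q^{-1/4})$. Therefore $\limsup\sqrt{\mathcal V}/r\le\Psi_{FD}(t)$. QED

Both SPSA examples use the following construction. Denote $\hat S=S(1-|S|/q)$.

**Lemma 4.** Let $a_X$, $X\in\{-1,1\}^q$, be 1-smooth functions on $\mathbb R$ with $|a_X-a_{X'}|\le\frac12|\hat S-\hat S'|$. Then the values $a_X(u)$ and the gradients $\dot a_X(u)v$ at the points $uv+PX$ satisfy (W).

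*Proof.* Let $k=|S-S'|$. The derivative of $s(1-|s|/q)$ is $1-2|s|/q$. Over an interval of length $k$ in $[-q,q]$, the integrals of $|s|$ and of $q-|s|$ are both at least $k^2/4$. Since $|X-X'|^2\ge2k$, we get
$$|\hat S-\hat S'|\le k-\frac{k^2}{2q}\le\tfrac12|P(X-X')|^2.$$

Put $b=\dot a_X(u)$, $b'=\dot a_{X'}(u')$ and $\xi=\frac12(u+u'+b-b')$. Use Taylor's formula to bound $a_X(\xi)$ below and $a_{X'}(\xi)$ above. This gives
$$a_X(u)-a_{X'}(u')-\tfrac12(b+b')(u-u')+\tfrac14(b-b')^2-\tfrac14(u-u')^2\le a_X(\xi)-a_{X'}(\xi).$$
The right side is at most $\frac14|P(X-X')|^2$. Exchanging the two points gives the other sign in (W). QED

**Theorem 3. Error floor of SPSA.** Denote $\rho=\Lambda(\kappa)r$. Under Assumptions 1–5, for algorithm (2) with $\alpha\le1/L$,
$$E|\hat\theta_n-\theta_*|^2\le(1-\alpha\mu)^n|\hat\theta_0-\theta_*|^2+\rho^2+\alpha K/\mu.$$
For an absolute constant $C$,
$$(1-Cq^{-1/3})\rho\le\sqrt{\mathcal E}\le\rho.$$

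*Proof.* Solving a quadratic equation shows that $\rho$ is the positive root of
$$\varphi(y)=my-\delta\sqrt{y^2+q}-\tfrac12\delta\sqrt q.$$

*Upper bounds.* Since $\nabla h(0)=0$, we have $|\nabla\bar h(x)|\le E|x+X|\le\sqrt{|x|^2+q}$. Let $y^2=E|\hat\theta_n|^2$. By (4) and the Cauchy–Schwarz inequality, $E\langle\hat\theta_n,G(\hat\theta_n)\rangle\ge y\varphi(y)$.

The function $y\varphi(y)$ is convex in $y^2$. Its tangent at $\rho^2$ gives
$$2y\varphi(y)\ge\varphi'(\rho)(y^2-\rho^2),\qquad\mu\le\varphi'(\rho)\le L.$$
Insert this in (9) and iterate.

*Lower bound.* We may take $q$ large. Put
$$\tilde q=q-3q^{2/3},\qquad u_1=\rho+q^{1/6},\qquad s=\sqrt{u_1^2+\tilde q}-u_1,$$
$$a(u)=\tfrac12u^2+su+\tfrac14(s^2-\tilde q),\qquad a_X=a+\tfrac12\hat S.$$
Use the data of Lemma 4 only for $u\le u_1$ and $|S|\le q^{2/3}$. Add the origin, with zero value and zero gradient. For a pair containing the origin, (W) reads
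$$|2su+s^2-\tilde q+2\hat S|+2su+s^2\le q-S^2/q.$$
Since $2su+s^2\le\tilde q$, the left side is at most $\tilde q+2q^{2/3}$, and the inequality holds. Let $h$ be a symmetric 1-smooth extension. The corresponding $f$ has minimum value $f(0)=0$.

Let $u\le\rho$. The function $h(y)-a(\langle v,y\rangle)$ has a 2-Lipschitz gradient. At the points $y=uv+X$ with $|S|\le q^{2/3}$, it has value $\hat S/2$ and zero gradient. It is therefore $O(q)$ at the remaining points $uv+X$, whose total probability is at most $2\exp(-q^{1/3}/2)$.

Now $E[T\hat S]=\sqrt q+O(1)$ and $s=\sqrt{\rho^2+q}-\rho+O(q^{1/6})$. So (3) and $\varphi(\rho)=0$ give
$$\gamma(u)=\mu u-\delta\big(s+\tfrac12\sqrt q+O(1)\big)=\mu\big(u-\rho+O(q^{-1/3})r\big).$$
All the implied constants are absolute. Apply Lemma 2(a). QED

**Theorem 4. Variance floor of SPSA.** Let $Z$ be standard normal. Denote by $\Psi_{SP}$ the function defined by (8) for the profile
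$$p(y)=1-E\Big[|Z|\big(\sqrt{|Z|}-y\big)_+^2\Big].$$
Let $q\to\infty$ and $(\kappa-1)q^{1/4}/4\to t\in[0,\infty]$. Under Assumptions 1–5, for algorithm (2), $\mathcal D/r^2\to\Psi_{SP}(t)^2$ and
$$\Psi_{SP}(t)^2\le\liminf\mathcal V/r^2\le\limsup\mathcal V/r^2\le\min\{1,2\Psi_{SP}(t)^2\}.$$
In particular, $\mathcal V/r^2\to1$ when $t=\infty$, which includes every fixed $\kappa>1$.

*Proof.* We apply Lemma 3 with $\ell=q^{1/4}$. For $s\ge0$ put $N(s,y)=s-(\sqrt s-y)_+^2$, so that $p(y)=E[|Z|N(|Z|,y)]$.

*Property (A).* Write $x,x'=o\pm\ell ye$, where $|e|=1$ and $y>0$ is bounded. Put
$$F_\xi(z)=\frac{h(o+\ell\xi e+z)-h(o-\ell\xi e+z)}{2\sqrt q}.$$
We may assume $|d(x)-d(x')|\ge q^{3/8}$, since otherwise (A) is trivial. Let $\nu$ be the unit vector along $d(x)-d(x')$, and put $Y=\langle\nu,X\rangle$. Then
$$|d(x)-d(x')|=2\sqrt q\,E[YF_y(X)].$$
Each $d_i$ is 1-Lipschitz, so $\max|\nu_i|=O(q^{-1/8})$. Hence $Y$ converges in law to $Z$, uniformly in our choices. Also $EY^4\le3$.

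Let $F=F_\xi$ with $\xi$ bounded. Let $D_iF$ be half the difference between its values at $X_i=1$ and at $X_i=-1$. The function $\sqrt q\,F$ is 1-smooth. By (W), $D_iF$ is therefore within $1/(2\sqrt q)$ of the average of $\partial_iF$ at these two points. Moreover $|\nabla F|\le\xi q^{-1/4}$. It follows that
$$E\big(|DF|-\tfrac12\big)_+^2\le\xi^2q^{-1/2}.\tag{12}$$
The Poincaré inequality on the cube gives $\operatorname{Var}F\le E|DF|^2\le1$ for large $q$.

Let $k$ be a smooth, odd, compactly supported function with $sk(s)\ge0$. Put
$$\chi(s)=e^{s^2/2}\int_s^\infty k(\tau)e^{-\tau^2/2}\,d\tau.$$
This function is smooth, nonnegative and compactly supported. It satisfies $s\chi-\chi'=k$ and $E\chi(Z)=E[Zk(Z)]$. Since $Ek(Y)=0$, we may centre $F$ when computing $E[k(Y)F]$. Summation by parts on the cube gives
$$E[Y\chi(Y)F]=E[\chi(Y)\langle\nu,DF\rangle]+E\Big[F\sum_i\nu_iD_i\chi(Y)\Big].$$
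The last sum is $\chi'(Y)+O(\max|\nu_i|)$. By (12),
$$2E[k(Y)F_\xi]\le E[Zk(Z)]+o(1).\tag{13}$$

Fix $\eta\in(0,1)$. A partition of unity gives finitely many such functions $k_j$, and numbers $b_j\ge0$, with two properties:

- $|\sqrt{|s|}-b_j|\le\eta$ on the support of $k_j$;
- $\sum_j|k_j(s)|\le|s|$, with equality for $|s|\le1/\eta$.

Replacing $Y$ by $\sum_jk_j(Y)$ changes $E[YF_y]$ by at most $\sqrt3\,\eta$.

Put $\xi_j=\max(y,b_j)$. As a function of $\xi$, $F_\xi$ is 1-smooth and vanishes at $0$. Hence
$$\Big|F_y-\frac y{\xi_j}F_{\xi_j}\Big|\le\tfrac12y(\xi_j-y).$$
Together with (13), this gives
$$2E[k_j(Y)F_y]\le E\Big[|k_j(Z)|\Big(\frac y{\xi_j}|Z|+y(\xi_j-y)\Big)\Big]+o(1).$$
At $|Z|=b_j^2$ the inner bracket equals $N(b_j^2,y)$. So on the support of $k_j$ it is $N(|Z|,y)+O(\eta(1+\sqrt{|Z|}))$. Summing over $j$ yields $2E[YF_y]\le p(y)+O(\eta)+o(1)$. Since $\eta$ is arbitrary, (A) holds.

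*Property (B).* Take
$$a_X(u)=\tfrac12\operatorname{sign}(u\hat S)\,N(|\hat S|,|u|).$$
Its derivative in $u$ is $\operatorname{sign}(\hat S)\big(\sqrt{|\hat S|}-|u|\big)_+$, which is 1-Lipschitz. Its derivative in $\hat S$ has modulus at most $1/2$. Lemma 4 and Wells' theorem give an even symmetric 1-smooth $H$ with
$$E[TH(\ell yv+PX)]=\tfrac{\sqrt q}2\,p_q(y),\qquad p_q(y)=E\big[|T|\,N(|\hat S|/\sqrt q,\,y)\big].$$

By the central limit theorem and $ET^4\le3$, $p_q\to p$ pointwise. All these functions are concave, nondecreasing and zero at $0$. So $p_q/p\to1$ uniformly on each interval $[y_0,y_1]\subset(0,\infty)$.

For $y\le y_0$, use $p_q(y)\ge yp_q(y_0)/y_0$ and $p(y)\le p'(0)y$, where $p'(0)=2E|Z|^{3/2}<\infty$. For $y\ge y_1$, use $p_q(y)\ge p_q(y_1)$ and $p\le1$. Letting $y_0\to0$ and $y_1\to\infty$ proves (B). QED

## V. Comparison

The numbers in this section come from the formulas. No simulations were run.

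Take $q=10$, $\kappa=2$ and $\beta=1$. As $\alpha\to0$, the root mean square bounds of [5] tend to $3.16$ for FDSA and $10$ for SPSA. Theorems 1 and 3 lower them to about $0.79$ and $1.73$, and the explicit function of Theorem 1 reaches about $0.57$. Lemma 1 bounds both limiting standard deviations by about $0.79$.

In high dimension and at equal $\beta$, the ratio of the SPSA error floor to the FDSA error floor tends to $\Lambda(\kappa)^2$:

| $\kappa$ | $\to1$ | $2$ | $10$ | $100$ |
|---|---|---|---|---|
| $\Lambda(\kappa)^2$ | $9$ | $4.78$ | $1.76$ | $1.08$ |

In the range $q^{-1/2}\ll\kappa-1\ll q^{-1/4}$, the two criteria rank the methods in opposite order. For FDSA both floors are asymptotic to $r^2$. For SPSA the error floor is asymptotic to $9r^2$, while the variance floor is $o(r^2)$.

A quadratic test function cannot show these effects. For it $G=\nabla f$, so the limiting error and variance vanish as $\alpha\to0$.

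## VI. Conclusions

For fixed $\kappa>1$ and $q\to\infty$, we have found the best possible small-gain limits of all four bounds of [5], including the constants. The limits hold for every multiplicative noise law with mean one and finite nonzero variance. The FDSA bounds of [5] have the right order in $q$. The SPSA bounds can be lowered by a factor of order $q$, and no further.

One gap remains in the high-dimensional picture. When $0<\Psi_{SP}(t)<1$, the total variance floor of SPSA is determined only within a factor of two. We also do not find the exact floors in a fixed dimension. Our extremal functions depend on $\beta$, so the lower bounds do not address a trial step that tends to zero on a fixed function.
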